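\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Mhat}{\widehat{M}}

\begin{document}
\title{The Matrix-Vector Complexity of a Refinement Step for Weighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
Weighted least squares (WLS) problems $\min_x\|D^{1/2}(b-Ax)\|_2$ often have weights that span many orders of magnitude. Standard Krylov methods can then need on the order of $\nu\sqrt{\kappa}$ products with $A$ and $A^T$, where $\nu$ and $\kappa$ bound the condition numbers of $A$ and $D$. The sensitivity of the solution to $b$, however, is governed by a bound $\chi$ on $\|A\|_2\|(A^TDA)^{-1}A^TD\|_2$, which can be far smaller. In this paper, we give an iterative refinement step that halves the error in the $A^TDA$-norm using $\bigO(\chi(1+\log(\nu\sqrt{\kappa}/\chi)))$ products. For fixed $\chi$, this is an exponential improvement in the dependence on the weights. For $\nu\ge2$ and $\chi\ge8$, we prove that the count is optimal up to a constant factor, in the worst case over all dimensions, among randomized methods that access $A$ only through products. The same lower bound holds for the forward error, for which we match it up to logarithmic factors. The correction solves can use a low precision that depends on the weights only through $\chi$. The other $\bigO(\log 2\kappa)$ products in each step use a higher precision.

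\section{Introduction}\label{sec:intro}
We study the weighted least squares problem
\begin{equation}\label{eq:wls}
\min_x\|D^{1/2}(b-Ax)\|,
\end{equation}
where $A\in\R^{m\times n}$ has rank $n$ and $D$ is diagonal and positive definite. Throughout, $\|\cdot\|$ is the 2-norm and $\|v\|_B^2=v^TBv$. The solution is
\[
x_*=A_D^\dagger b,\qquad A_D^\dagger=G^{-1}A^TD,\qquad G=A^TDA,
\]
and $A_D^\dagger$ is called the weighted pseudoinverse. After scaling $A$ and $D$, we describe the problem by three numbers $\nu$, $\chi$, and $\kappa$ such that
\begin{equation}\label{eq:class}
\|A\|\le1,\quad \|A^\dagger\|\le\nu,\quad \|A_D^\dagger\|\le\chi,\quad I\preceq D\preceq\kappa I,\quad \nu\le\chi\le\nu\sqrt\kappa .
\end{equation}
The last condition loses nothing, since $\|A^\dagger\|\le\|A_D^\dagger\|\le\sqrt\kappa\,\|A^\dagger\|$. The number $\chi$ bounds the sensitivity of $x_*$ to $b$. By a theorem of Stewart \cite{stewart} and Todd \cite{todd}, $\bar\chi=\sup_D\|A_D^\dagger\|$ is finite, so this sensitivity stays bounded as $\kappa\to\infty$.

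One way to solve \eqref{eq:wls} is to factorize a matrix that depends on $D$. Householder QR with suitable pivoting is row-wise backward stable \cite{coxhigham}, and the direct methods in \cite{vavasis,hough} have forward error bounds in terms of $\bar\chi$. When $A$ is large, or when it is used with many weight matrices, we would rather use only products with $A$ and $A^T$. Conjugate gradients (CG) and LSQR need $\bigO(\nu\sqrt\kappa)$ products to halve $\|x-x_*\|_G$ \cite{greenbaum}. Preconditioning with a factorization of $A$ removes $\nu$ from this bound, but leaves $\sqrt\kappa$.

The authors in \cite{bv} treat weights that fall into well-separated layers. Their method, MINRES-L, has an attainable accuracy governed by $\bar\chi$, and it works with a system whose size grows quadratically with the number of layers. The multiscale gradient methods in \cite{kelner} have a cost that multiplies over the scales present. For linear programming, the first-order method in \cite{cole} has a cost polynomial in a circuit imbalance measure, a relative of $\bar\chi$. Note that $\bar\chi$ is a worst case over all weights. It can exceed $\nu\sqrt\kappa$ when $\chi=\bigO(1)$; see Section \ref{sec:outer}.

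Another approach is mixed precision iterative refinement \cite{bjorck,chp}. Carson and Oktay \cite{co} extend it to \eqref{eq:wls}, with a left preconditioner built from a low precision QR factorization of the unweighted matrix $A$. Their analysis singles out the quantity
\begin{equation}\label{eq:rho}
\rho=\|(Q^TDQ)^{-1}Q^TD\|\le\sqrt\kappa,
\end{equation}
where $Q$ is the orthonormal factor. (For us, $Q$ is an exact orthonormal basis of the range of $A$, so that $\rho=\|AA_D^\dagger\|$.) Their bound on the conditioning of the preconditioned matrix also contains a factor of size at least $\sqrt\kappa$, and applying the preconditioner requires a solve with $Q^TDQ$. They ask for a preconditioner or an iteration whose bounds are free of the weights.

Our aim is to determine how far the weights can be removed when only $\rho$, or $\chi$, is known to be moderate for the given $D$. We measure cost by the number of products with $A$ and $A^T$. The answer is
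\begin{equation}\label{eq:N}
\cN=\chi\Big(1+\ln\frac{\nu\sqrt\kappa}{\chi}\Big).
\end{equation}
Under \eqref{eq:class} alone, $\bigO(\cN)$ products suffice to halve $\|x-x_*\|_G$ (Theorem \ref{thm:upper}). For $\nu\ge2$ and $\chi\ge8$, no method does better by more than a constant factor in the worst case over all dimensions (Theorem \ref{thm:lower}). We always have $\cN\le\nu\sqrt\kappa$, and for fixed $\chi$ the factor $\sqrt\kappa$ becomes $\log\kappa$. With the unweighted QR factorization, the count is $\bigO(\rho(1+\ln(\sqrt\kappa/\rho)))$. The lower bound also holds for the forward error $\|x-x_*\|$, for which Theorem \ref{thm:forward} matches it up to logarithmic factors.

For unweighted linear systems, the optimality of Krylov methods among randomized algorithms was recently proved in \cite{dem}; see also \cite{shamir}. Our results show that once $D$ is known separately from $A$, applying CG or LSQR to $D^{1/2}A$ can be exponentially far from optimal. We are not aware of an earlier bound for general weights that is polynomial in $\chi$ and $\log\kappa$.

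Unless stated otherwise, the constants in $\bigO(\cdot)$ are absolute. In exact arithmetic, our upper bounds use only that $D$ is symmetric positive definite. They therefore also cover generalized least squares problems in which functions of $D$ can be applied, for example when $D$ is block diagonal.

\section{Continuation-based approach}\label{sec:approach}
To avoid solving with the full range of weights at once, we use the clipped weights
\[
W(s)=(D^{-1}+sI)^{-1},\qquad H(s)=A^TW(s)A,\qquad s\ge0 .
\]
Weights far below $1/s$ are almost unchanged, and weights far above $1/s$ are reduced to about $1/s$. These weight matrices commute, decrease with $s$, and satisfy $sW(s)\preceq I$ and $W(s)\succeq(1+s)^{-1}I$.

Clipping does not increase the norm of the weighted pseudoinverse. To see this, let $s>0$, $v\in\R^n$, and $g=H(s)v$. Among the solutions of $A^Ty=g$, the vector $y_1=W(s)Av$ minimizes $\|y\|_{D^{-1}}^2+s\|y\|^2$, and $y_0=(A_D^\dagger)^Tg$ minimizes $\|y\|_{D^{-1}}^2$. Comparing the two gives $\|y_1\|\le\|y_0\|\le\chi\|g\|$. For $s=0$ the two vectors coincide. Thus
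\begin{equation}\label{eq:flux}
\|W(s)Av\|\le\chi\|H(s)v\|\qquad\text{for all } s\ge0,\ v\in\R^n .
\end{equation}

Now let
\[
s_k=400\Big(\frac89\Big)^k,\qquad \lambda_k=\frac1{4\chi^2s_k},\qquad C_k=H_k+\lambda_kI,
\]
where $W_k=W(s_k)$ and $H_k=H(s_k)$. Let $K=\bigO(\log2\kappa)$ be the first index with $s_K\le1/(40\kappa)$. Each $C_k$ has condition number at most $1+4\chi^2$, whatever $D$ is. Algorithm \ref{alg:step} solves systems $C_kd=g$ only, and we require only that each computed $d$ satisfies
\begin{equation}\label{eq:inner}
\|d-C_k^{-1}g\|_{C_k}\le\tfrac14\|C_k^{-1}g\|_{C_k}.
\end{equation}
The solver may be nonlinear and may change from call to call. Until Section \ref{sec:outer}, all operations outside these solves are taken to be exact.

\begin{algorithm}[htbp]
\caption{One refinement step for \eqref{eq:wls}}\label{alg:step}
\begin{algorithmic}[1]
\Require{$A$, $D$, $b$, an approximate solution $x$, and the bounds in \eqref{eq:class}}
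\State{$c=A^TD(b-Ax)$, \ $y=0$, \ $z=0$}
\For{$k=K,K-1,\dots,1$}
\State{Solve $C_kd=c-A^Ty$ \hfill to accuracy \eqref{eq:inner}, in low precision}
\State{$y=y+W_kAd$}
\EndFor
\State{$p=D^{-1}y$}
\For{$k=1,2,\dots,K$}
\State{Solve $C_kd=A^TW_k(p-Az)$ \hfill to accuracy \eqref{eq:inner}, in low precision}
\State{$z=z+d$}
\EndFor
\State{\Return $x^+=x+z$}
\end{algorithmic}
\end{algorithm}

The first sweep converts the residual $c$ of the normal equations into a right-hand side $p$ whose weighted norm is comparable to the current error. The second sweep fits $p$ while the clipping is gradually removed.

The ingredients have classical relatives. Each correction in the second sweep is a proximal point step \cite{rockafellar}. Iterating with moderate weights in place of extreme ones appears in \cite{vanloan}, and passing through a geometric sequence of scales under a proximity bound appears in \cite{hs}. The two sweeps combine into an operator of the form $SD^{-1}S^T$, as in auxiliary space methods \cite{xu}; the choice $S=A^\dagger$ would give the BFBt preconditioner \cite{elman}.

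\section{Two-Sweep Preconditioner}\label{sec:sweeps}
We first analyze the second sweep, for an arbitrary $p\in\R^m$. Let
\[
\Phi(s)=\min_z\|p-Az\|^2_{W(s)},
\]
let $r(s)$ be the optimal residual, and let $y(s)=W(s)r(s)$. Since $A^Ty(s)=0$, every residual $r=p-Az$ satisfies $y(s)^Tr=\Phi(s)=y(s)^T(D^{-1}+sI)y(s)$. For $0\le s'<s$, we also have $\|r\|_{W(s')}^2\ge2y(s)^Tr-y(s)^T(D^{-1}+s'I)y(s)$. Minimizing over $z$ gives
\begin{equation}\label{eq:Phi}
\Phi(s')-\Phi(s)\ge(s-s')\|y(s)\|^2 .
\end{equation}

Let $z_k$ be the iterate after stage $k$, and let $J_k=\|p-Az_k\|^2_{W_k}$. Raising the weights increases this objective, and the correction decreases it. We will show that the decrease pays for all of the increase except a part controlled by \eqref{eq:Phi}.

Fix $k$ and omit this index from $s,W,H,C$, and $\lambda$. Let
\[
r=p-Az_{k-1},\qquad d_*=C^{-1}A^TWr,\qquad h=\|d_*\|_C^2=\|d_*\|_H^2+\lambda\|d_*\|^2 .
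\]
For every $d$, we can write
\[
\|r-Ad\|_W^2+\lambda\|d\|^2=\|r\|_W^2-h+\|d-d_*\|_C^2 .
\]
Moreover, $W_k-W_{k-1}=(s_{k-1}-s_k)W_kW_{k-1}\preceq\frac s8W^2$. Together with \eqref{eq:inner}, these give
\begin{equation}\label{eq:descent}
J_k\le J_{k-1}+\tfrac18s\|Wr\|^2-\tfrac{15}{16}h .
\end{equation}

Now, we bound $s\|Wr\|^2$. Write $r-Ad_*=r(s)+Av$. Multiplying by $A^TW$ shows that $Hv=\lambda d_*$, so $\|WAv\|\le\chi\lambda\|d_*\|$ by \eqref{eq:flux}. Using $\chi\sqrt{s\lambda}=1/2$, $sW^2\preceq W$, and the Cauchy--Schwarz inequality,
\begin{align*}
\sqrt s\,\|Wr\|&\le\sqrt s\,\|y(s)\|+\sqrt s\,\|WAv\|+\sqrt s\,\|WAd_*\|\\
&\le\sqrt s\,\|y(s)\|+\tfrac12\sqrt\lambda\,\|d_*\|+\|d_*\|_H
\le\sqrt s\,\|y(s)\|+\sqrt{5h/4}.
\end{align*}
Since $(t_1+t_2)^2\le\frac65t_1^2+6t_2^2$, we obtain $s\|Wr\|^2\le\frac65s\|y(s)\|^2+\frac{15}2h$. When we insert this into \eqref{eq:descent}, the terms in $h$ cancel. Applying \eqref{eq:Phi} with $s_k-s_{k+1}=s_k/9$, we find that for any $z_{k-1}$,
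\begin{equation}\label{eq:stage}
J_k\le J_{k-1}+\tfrac3{20}s_k\|y(s_k)\|^2\le J_{k-1}+\tfrac{27}{20}\big(\Phi(s_{k+1})-\Phi(s_k)\big).
\end{equation}
The increments telescope to at most $\frac{27}{20}\Phi(0)$, regardless of the number of stages. At the two ends we have $J_0\le\|p\|^2/400$ and $D\preceq(1+s_K\kappa)W_K\preceq\frac{41}{40}W_K$. Thus
\begin{equation}\label{eq:sweep}
\|p-Az_K\|_D^2\le\frac{41}{40}\Big(\frac{\|p\|^2}{400}+\frac{27}{20}\min_z\|p-Az\|_D^2\Big).
\end{equation}

To treat the first sweep, we write the inexact solves as matrices. Call $N$ \emph{admissible} at stage $k$ if $\|C_k^{1/2}NC_k^{1/2}-I\|\le1/4$. Then $N^T$ is admissible too, and $d=Ng$ satisfies \eqref{eq:inner} for every $g$. Conversely, suppose that $d$ satisfies \eqref{eq:inner} for some $g\ne0$, and let $d_*=C_k^{-1}g$. Then
\[
N=C_k^{-1}+\frac{(d-d_*)d_*^T}{\|d_*\|_{C_k}^2}
\]
is admissible and $Ng=d$. If $g=0$, then $d=0$ and we take $N=C_k^{-1}$.

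For admissible $N_1,\dots,N_K$, the second sweep computes $z_K=Sp$, where
\[
S=\sum_{k=1}^K(I-N_KH_K)\cdots(I-N_{k+1}H_{k+1})N_kA^TW_k ,
\]
and \eqref{eq:sweep} holds for this $S$ and \emph{every} $p$. If the first sweep uses $N_k^T$ at stage $k$, then that stage multiplies $c-A^Ty$ by $I-H_kN_k^T$, and the sweep returns $y=S^Tc$. Hence, in any run of Algorithm \ref{alg:step},
\[
y=S_1^Tc,\qquad z=S_2D^{-1}S_1^Tc
\]
for two matrices $S_1$ and $S_2$ of the above form.

Let $\Pi=D^{1/2}AA_D^\dagger D^{-1/2}$, which is the orthogonal projector onto the range of $D^{1/2}A$, and write
\[
D^{1/2}AS_iD^{-1/2}=\Pi+F_i,\qquad i=1,2.
\]
The range of $F_i$ lies in that of $\Pi$. With $w=D^{1/2}p$, the left side of \eqref{eq:sweep} is therefore $\|(I-\Pi)w\|^2+\|F_iw\|^2$. The minimum on the right side is $\|(I-\Pi)w\|^2$, and $\|p\|\le\|w\|$. It follows that $\|F_iw\|^2\le0.0026\|w\|^2+0.384\|(I-\Pi)w\|^2$, and so
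\begin{equation}\label{eq:F}
\|F_i\Pi\|\le0.051,\qquad\|F_i\|^2\le0.387 .
\end{equation}
Finally, take $w=D^{1/2}A(x_*-x)$, so that $w=\Pi w$ and $c=A^TD^{1/2}w$. Then
\[
D^{1/2}A(x^+-x_*)=(\Pi+F_2)(\Pi+F_1)^Tw-w=\big(F_2\Pi+(F_1\Pi)^T+F_2F_1^T\big)w .
\]
By \eqref{eq:F}, the last matrix has norm at most $0.489$. We have proved the following.

\begin{theorem}\label{thm:contract}
Assume \eqref{eq:class}. If every correction solve satisfies \eqref{eq:inner} and the other operations are exact, then Algorithm \ref{alg:step} gives
\[
\|x^+-x_*\|_G\le\tfrac12\|x-x_*\|_G .
\]
In particular, if both sweeps use the same symmetric admissible matrices $N_k$, then $SD^{-1}S^T$ is symmetric positive definite and the eigenvalues of $(SD^{-1}S^T)G$ lie in $[\frac12,\frac32]$.
\end{theorem}

\section{Low Precision Correction Solves}\label{sec:low}
We now meet \eqref{eq:inner} with Chebyshev iteration, allowing for rounding errors; see \cite{go} for inexact Chebyshev iteration in general. The scaled matrix
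\[
C=s_kC_k=A^T(s_kW_k)A+\frac1{4\chi^2}I
\]
has its spectrum in $[a,5/4]$, where
\[
a=a_k=\max\Big\{\frac1{4\chi^2},\ \frac{s_k}{\nu^2(1+s_k)}\Big\}\le1 .
\]
To solve $Cd_*=g$, let $\zeta=1+a/2$ and $Z=\zeta I-C/2$, whose spectrum lies in $[0,1]$. Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. The recurrence
\begin{equation}\label{eq:cheb}
v_0=0,\qquad v_1=g/2,\qquad v_{j+1}=2Zv_j-v_{j-1}+T_j(\zeta)g
\end{equation}
has the solution $v_j=(T_j(\zeta)I-T_j(Z))d_*$. We stop at the first $q$ with $T_q(\zeta)\ge8$ and return $v_q/T_q(\zeta)$, whose relative error in the $C$-norm is at most $1/8$. Since $T_j(\zeta)\ge1+j^2a/2$ and $T_q(\zeta)\le2\zeta T_{q-1}(\zeta)$, we have $q\le5/\sqrt a$ and $T_q(\zeta)\le24$.

Suppose that the computed vectors $\hat v_j$ satisfy \eqref{eq:cheb} up to local errors $f_j$, with the final division included in $f_q$, and that
\begin{equation}\label{eq:model}
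\|f_j\|\le\xi\Big(\|g\|+\max_{i<j}\|\hat v_i\|\Big),\qquad \xi\le\frac1{4000\chi^2}.
\end{equation}
In the standard model of arithmetic with unit roundoff $u_f$ \cite{higham}, the first inequality holds with $\xi$ equal to $u_f$ times a factor depending only on $m$ and $n$. This is because the weights enter only through $s_kW_k$, whose diagonal entries lie in $(0,1)$.

We have $\hat v_j-v_j=\sum_{i=1}^jU_{j-i}(Z)f_i$, with $\|U_{j-i}(Z)\|\le q$. Also, $\|v_j\|\le25\|d_*\|$, $\|g\|\le\frac54\|d_*\|$, and $28q^2\xi\le1$. By induction, $\|f_j\|\le28\xi\|d_*\|$ and $\|\hat v_j\|\le26\|d_*\|$. An eigenvalue $t$ of $Z$ corresponds to the eigenvalue $a+2(1-t)$ of $C$. Since $\sqrt{1-t^2}\,|U_i(t)|\le1$ and $t\ge0$,
\[
\sqrt{a+2(1-t)}\;|U_i(t)|\le q\sqrt a+\sqrt2<7\qquad(i<q).
\]
The rounding errors therefore change the result, in the $C$-norm, by at most
\[
\tfrac18\cdot7q\cdot28\xi\|d_*\|\le\frac{123\,\xi}{a}\|d_*\|_C\le\tfrac18\|d_*\|_C ,
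\]
and \eqref{eq:inner} holds.

It remains to count the products. Stage $k$ uses $\bigO(\min\{\chi,\nu\sqrt{1+1/s_k}\})$ of them. There are $\bigO(1)$ stages with $s_k\ge1$, each of cost $\bigO(\nu)$. The costs of the stages with $\nu^2/\chi^2\le s_k<1$ are bounded by a geometric series with sum $\bigO(\chi)$. Since $s_K>1/(45\kappa)$, at most $1+\log_{9/8}(45\kappa\nu^2/\chi^2)$ stages remain, each of cost $\bigO(\chi)$. Combining this with Theorem \ref{thm:contract}, we obtain our main upper bound.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:class}. Suppose that the correction solves use \eqref{eq:cheb} with errors satisfying \eqref{eq:model}, and that the other operations are exact. Then Algorithm \ref{alg:step} halves $\|x-x_*\|_G$ using $\bigO(\cN)$ products with $A$ and $A^T$, of which $\bigO(\log2\kappa)$ lie outside the correction solves. It uses $\bigO(m\cN)$ further operations and stores $\bigO(1)$ vectors. Starting from $x=0$, it reaches $\|x-x_*\|_G\le\varepsilon\|x_*\|_G$, for $0<\varepsilon<1$, with $\bigO(\cN\log(2/\varepsilon))$ products.
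\end{theorem}

\subsection{Unweighted QR preconditioner}
Let $A+\Delta A=\widehat Q\Rhat$ be a low precision QR factorization, where $\widehat Q$ has orthonormal columns and $\|\Delta A\|\|A^\dagger\|\le1/4$. Then $\|\Delta A\Rhat^{-1}\|\le1/3$, so the singular values of $B=\frac34A\Rhat^{-1}$ lie in $[\frac12,1]$. Since $A$ and $B$ have the same range, $B_D^\dagger=B^\dagger AA_D^\dagger$. Thus $B$ satisfies \eqref{eq:class} with $\nu=2$ and $\chi=2\rho$, and the change of variables preserves the weighted norm of the error. A refinement step for $B$ costs
\begin{equation}\label{eq:qrcost}
\bigO\Big(\rho\Big(1+\ln\frac{\sqrt\kappa}\rho\Big)\Big)
\end{equation}
products with $A$ and $A^T$ and triangular solves.

Up to factors depending on $m$ and $n$, Householder QR in precision $u_f$ has $\|\Delta A\|\le u_f\|A\|$, and products with $B$ and $B^T$ have normwise error $u_f\kappa_2(A)$ \cite{higham}. The factorization and all correction solves can therefore use precision $u_f$ whenever $u_f\kappa_2(A)\rho^2$ is below a threshold depending only on $m$ and $n$. The same factor $\Rhat$ serves for every $D$.

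\subsection{Precision of the residuals}\label{sec:outer}
Suppose now that each product or sum outside the correction solves has an error of at most $\xi_r$ times the product or sum of the norms of its operands. We represent the solves by admissible matrices as before. The computed vectors then obey the same linear recurrences, with $\bigO(K)$ additive errors.

The spectrum of each $H_k$ lies in $[1/(401\nu^2),\kappa]$, so $\|N_k\|\le502\nu^2$. By \eqref{eq:stage} with $p=0$, every product $(I-N_kH_k)\cdots(I-N_jH_j)$ has norm at most $\nu\sqrt{401\kappa}$. These products and their transposes propagate errors through the two sweeps. Hence every input and every error is amplified by at most $(2\nu\kappa)^{\bigO(1)}$. If $\xi_r$ is below a fixed negative power of $2\nu\kappa$, all computed vectors are then bounded by $(2\nu\kappa)^{\bigO(1)}(\|b\|+\|x\|)$, and
\[
\|x^+-x_*\|_G\le\tfrac12\|x-x_*\|_G+(2\nu\kappa)^{\bigO(1)}\xi_r(\|b\|+\|x\|).
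\]

Some dependence of $\xi_r$ on $\kappa$ is unavoidable when products are only normwise accurate. Take $A=(\pm1/\kappa,\,1)^T$, $D=\operatorname{diag}(\kappa,1)$, and $b=(1,0)^T$. The two matrices differ by $2/\kappa$ and both have $\|A_D^\dagger\|\le\sqrt2$, but $x_*=\pm\kappa/(\kappa+1)$. Note also that $\bar\chi\ge\kappa$ in this example.

\subsection{Unknown $\chi$}
In practice, $\chi$ is harder to estimate than $\nu$ and $\kappa$. We show, in exact arithmetic, that it need not be known. Since $AG^{-1}A^T\preceq D^{-1}$ and $G\succeq A^TA$, every $y$ gives the bound
\begin{equation}\label{eq:cert}
\|x-x_*\|_G=\|c\|_{G^{-1}}\le\|y\|_{D^{-1}}+\|c-A^Ty\|_{(A^TA)^{-1}} .
\end{equation}
Solving with $A^TA$ to the accuracy in \eqref{eq:inner} takes $\bigO(\nu)$ products and gives an overestimate of the last term within a factor $5/3$. Let $\beta(x)$ be the resulting upper bound when $y$ comes from the first sweep.

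Suppose that the value used for $\chi$ is valid. By \eqref{eq:F}, the first term in \eqref{eq:cert} is at most $1.63\|x-x_*\|_G$. Taking $p=Av$ in \eqref{eq:sweep} gives $\|(I-S_1A)v\|_G\le0.051\|Av\|$. As $c-A^Ty=(I-S_1A)^Tc$, the second term is at most $0.051\|x-x_*\|_G$. Thus $\beta(x)\le2\|x-x_*\|_G$.

We try the values $\nu,2\nu,4\nu,\dots$ for $\chi$, capped at $\nu\sqrt\kappa$. For each, we take $\lceil\log_2(8/\varepsilon)\rceil$ steps from zero and accept if $\beta(x)\le\frac\varepsilon2\|x\|_G$. An accepted $x$ has relative error at most $\varepsilon$, and every valid value leads to acceptance. Summing \eqref{eq:N} over the trials gives a total cost of $\bigO(\cN\log(2/\varepsilon))$, as before.

\section{Forward Error}\label{sec:forward}
Converting Theorem \ref{thm:upper} into a bound on $\|x-x_*\|/\|x_*\|$ loses a factor $\nu\sqrt\kappa$, which makes the cost quadratic in $\log\kappa$. We avoid this by applying the theorem to one window of weights at a time. In this section the arithmetic is exact. For $0<\varepsilon<1$, let
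\[
\Lambda=\frac{100\chi^2\log_2(4\kappa)}\varepsilon,\qquad L=\lceil\log_\Lambda\kappa\rceil,\qquad t_j=\kappa\Lambda^{-j},\qquad\mu_j=t_j\Lambda^{-2}.
\]
Let $\sigma_0=0$ and $\sigma_j=1/t_j$ for $j\ge1$, so that $\|W(\sigma_j)\|\le t_j$. Let $Y=I+A^TA$, so that $I\preceq Y\preceq2I$. Starting from $g_0=A^TDb$, for $j=0,\dots,L$ we compute $\hat d_j$ and $g_{j+1}$ with
\begin{equation}\label{eq:window}
\begin{gathered}
\|\hat d_j-d_j\|\le\Lambda^{-2}\|d_j\|,\qquad d_j=(H(\sigma_j)+\mu_jY)^{-1}g_j,\\
g_{j+1}=g_j-H(\sigma_j)\hat d_j .
\end{gathered}
\end{equation}
We return $x=\sum_j\hat d_j$.

To bound the error, let $X(s)=H(s)^{-1}$. By \eqref{eq:flux}, the derivative $X'=XA^TW^2AX$ has norm at most $\chi^2$. Let $e_j=X(\sigma_j)g_j$ and $\eta_j=\|e_j\|_Y$, so that $e_0=x_*$. The matrix $(H(\sigma_j)+\mu_jY)^{-1}H(\sigma_j)$, which maps $e_j$ to $d_j$, is self-adjoint in the $Y$-inner product and has spectrum in $[0,1]$. Thus $\|d_j\|_Y\le\eta_j$ and $\|e_j-d_j\|_Y\le\eta_j$. Moreover,
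\[
\|g_{j+1}\|=\|\mu_jYd_j+H(\sigma_j)(d_j-\hat d_j)\|\le3t_j\Lambda^{-2}\eta_j,
\]
and $e_j-\hat d_j=X(\sigma_j)g_{j+1}$. For $j<L$, we can therefore write
\[
e_{j+1}=e_j-\hat d_j+f_j,\qquad\|f_j\|\le\chi^2\sigma_{j+1}\|g_{j+1}\|\le3\chi^2\eta_j/\Lambda .
\]
This gives $\eta_{j+1}\le(1+5\chi^2/\Lambda)\eta_j$. Since $L+1\le\log_2(4\kappa)$, all $\eta_j$ are at most $2\|x_*\|$. For the final term, $t_L\le1$ implies $\|X(\sigma_L)\|\le\nu^2(1+\sigma_L)\le2\chi^2/t_L$, so $\|e_L-\hat d_L\|\le3\chi^2\eta_L/\Lambda$ as well. Summing,
\[
\|x-x_*\|=\Big\|\sum_{j<L}f_j-(e_L-\hat d_L)\Big\|\le\frac{6\chi^2(L+1)}\Lambda\|x_*\|\le\varepsilon\|x_*\| .
\]

Now, we bound the cost. Omitting the index $j$, the vector $d$ in \eqref{eq:window} solves the WLS problem with
\[
\widetilde A=\frac1{\sqrt2}\begin{bmatrix}A\\I\end{bmatrix},\qquad
\widetilde D=\begin{bmatrix}I+W/\mu&0\\0&I\end{bmatrix},\qquad
\widetilde b=\frac1{\sqrt2\,\mu}\begin{bmatrix}0\\g\end{bmatrix}.
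\]
Here $\|\widetilde A\|\le1$, $\|\widetilde A^\dagger\|\le\sqrt2$, and $I\preceq\widetilde D\preceq(1+\Lambda^2)I$. The weighted pseudoinverse is
\[
\sqrt2\,(H+\mu Y)^{-1}H\begin{bmatrix}XA^TW&0\end{bmatrix}+\sqrt2\,\mu(H+\mu Y)^{-1}\begin{bmatrix}A^T&I\end{bmatrix}.
\]
Since $\|(H+\mu Y)^{-1}H\|\le\sqrt2$, its norm is at most $2\chi+2\le4\chi$ by \eqref{eq:flux}. By Theorem \ref{thm:upper}, the accuracy in \eqref{eq:window} is reached in $\bigO(\log\Lambda)$ steps of cost $\bigO(\chi\log\Lambda)$ each. There are $L+1\le2+\log_\Lambda\kappa$ windows, which gives the following.

\begin{theorem}\label{thm:forward}
Assume \eqref{eq:class}, let $0<\varepsilon<1$, and let $\ell=\ln(\chi\log_2(4\kappa)/\varepsilon)$. In exact arithmetic, an $x$ with $\|x-x_*\|\le\varepsilon\|x_*\|$ can be computed with $\bigO(\chi\ell(\ell+\log\kappa))$ products with $A$ and $A^T$.
\end{theorem}

For fixed $\chi$ and $\varepsilon$, this count grows like $\log\kappa\,\log\log\kappa$.

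\section{Lower Bound}\label{sec:lower}
We now consider any algorithm that knows $D$, $b$, and the bounds in \eqref{eq:class}, and that learns about $A$ only through exact products with $A$ and $A^T$. It may be adaptive and randomized, and all its other work is free. We first show that the sign of a small number $c^TM^{-1}c$ is hard to find. We then build a WLS problem with moderate $\chi$ in which the weights magnify this number.

\subsection{A sign problem}
The method of this subsection, moment matching followed by a reduction to block Krylov data, is due to \cite{chewi} and is developed further in \cite{dem,shamir}. We need a version in which $|c^TM^{-1}c|$ is prescribed exactly, so we give the argument in full.

Let $\omega\ge2$ and $\tau>0$, and let $q$ be an integer with
\begin{equation}\label{eq:q}
0\le q\le\frac\omega5\ln\frac\omega{3\tau}.
\end{equation}
By a classical formula of Chebyshev \cite{meinardus}, the error of best uniform approximation of $1/t$ on $[\omega^{-2},1]$ by polynomials of degree at most $2q$ is
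\[
\frac{\omega^2-1}2\Big(\frac{\omega-1}{\omega+1}\Big)^{2q}\ge\frac38\omega^2e^{-5q/\omega}\ge\omega\tau .
\]
A suitably scaled divided difference on the alternation points thus gives distinct $\lambda_l\in[1/\omega,1]$ and numbers $\delta_l$, for $1\le l\le2q+2$, with
\[
\sum_l|\delta_l|\le1,\qquad\sum_l\delta_l\lambda_l^{2j}=0\quad(0\le j\le2q),\qquad\sum_l\delta_l\lambda_l^{-2}=\omega\tau .
\]
Let $\gamma_l=\delta_l/(\omega\lambda_l)$. Since $\sum_l|\gamma_l|\le1$, we can choose $w_l\ge|\gamma_l|$ with sum one. Define two probability measures by
\[
\pi_\pm(\lambda_l)=\tfrac12(w_l\pm\gamma_l),\qquad\pi_\pm(-\lambda_l)=\tfrac12(w_l\mp\gamma_l).
\]
Their moments agree up to order $4q$, and $\int\lambda^{-1}d\pi_\pm=\pm\tau$.

Let $M_0$ be diagonal, with each of the eigenvalues $\lambda_l$ and $-\lambda_l$ repeated $r$ times. Let $c_\pm$ be a unit vector whose component in the eigenspace of $\lambda$ has squared norm $\pi_\pm(\lambda)$. For a Haar distributed orthogonal matrix $U$, let $(M,c)=(UM_0U^T,Uc_\pm)$. Then
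\begin{equation}\label{eq:sign}
M=M^T,\quad\|M\|\le1,\quad\|M^{-1}\|\le\omega,\quad\|c\|=1,\quad c^TM^{-1}c=\pm\tau .
\end{equation}

First consider the nonadaptive data
\[
\cK=(M^jc,\ M^jg_i:\ 0\le j\le q,\ 1\le i\le q),
\]
where the $g_i$ are independent standard Gaussian vectors. In each eigenspace of $M$, choose an orthonormal basis whose first vector is aligned with the component of $c$. Let $\xi_\lambda\in\R^q$ hold the first coordinates of the $g_i$, and let $\Omega_\lambda$ be the Gram matrix of their other coordinates. These are all independent, and $\Omega_\lambda$ is a $q\times q$ Wishart matrix with $r-1$ degrees of freedom. The Gram matrix of $\cK$ consists of the moments $c^TM^jc$ and of
\[
(c^TM^jg_i)_i=\sum_\lambda\lambda^j\sqrt{\pi_\pm(\lambda)}\,\xi_\lambda,\qquad
(g_i^TM^jg_{i'})_{i,i'}=\sum_\lambda\lambda^j(\Omega_\lambda+\xi_\lambda\xi_\lambda^T),
\]
for $j\le2q$. The first family is centered Gaussian, with covariances given by moments of order at most $4q$. Without the terms $\xi_\lambda\xi_\lambda^T$, the Gram matrix would therefore have the same law for both signs.

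As $r\to\infty$, the density of $r^{-1/2}(\Omega_\lambda-rI)$ converges pointwise, and hence in $L^1$, to a nondegenerate Gaussian density on the symmetric matrices. A fixed shift of $\Omega_\lambda$ thus changes its law by $o(1)$ in total variation. Conditioning on the $\xi_\lambda$ and using dominated convergence, we see that the two laws of the Gram matrix are at distance $o(1)$. The law of $\cK$ is rotation invariant, so its conditional law given the Gram matrix does not depend on the sign. Hence the two laws of $\cK$ are also at distance $o(1)$.

Next consider an adaptive algorithm that sees $c$ and makes $q$ products with $M$, and fix its random choices. We give it more information, as follows. It starts with the list $(c)$. In round $k$, it chooses a unit vector orthogonal to its list and appends it. The products of $M$ with all listed vectors are then appended too. One round can answer any one query.

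Let $\cL_k$ be the lists obtained when the chosen vector is $z_k$, the normalized component of $g_k$ orthogonal to $\cL_{k-1}$. By induction, the vectors in $\cL_k$ are combinations of the $M^jc$ and $M^jg_i$ with $j\le k$, with coefficients determined by $\cK$. Thus $\cL_q$ is a function of $\cK$.

We claim that there are orthogonal matrices $O_k$, determined by $\cL_k$ in the same way for both signs, such that $(O_kMO_k^T,O_k\cL_k)$ has the joint law of $M$ and the algorithm's list after round $k$. Take $O_0=I$. Given $O_{k-1}$, let $z$ be the vector that the algorithm chooses on seeing $O_{k-1}\cL_{k-1}$. Let $V$ be the Householder reflection taking $z_k$ to $O_{k-1}^Tz$, or the identity if they coincide. Both vectors are orthogonal to $\cL_{k-1}$, so $V$ fixes this list.

The joint law of $(M,\cL_{k-1})$ is rotation invariant. Conditionally on $\cL_{k-1}$, the law of $M$ is therefore invariant under conjugation by orthogonal matrices that fix the list. Since $V$ depends only on $\cL_{k-1}$ and $g_k$, it is conditionally independent of $M$. Thus $(VMV^T,\cL_{k-1})$ has the same law as $(M,\cL_{k-1})$. The matrix $O_k=O_{k-1}V$ maps $\cL_{k-1}$ to $O_{k-1}\cL_{k-1}$ and $z_k$ to $z$, and appending the products proves the claim.

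Everything the algorithm sees can thus be simulated from $\cK$ without knowing the sign. Taking $r$ large, we obtain the following.

\begin{lemma}\label{lem:sign}
Let $\omega\ge2$ and $\tau>0$, and let $q$ satisfy \eqref{eq:q}. No algorithm that sees $c$ and makes at most $q$ products with $M$ finds the sign with probability at least $2/3$ for all pairs $(M,c)$ satisfying \eqref{eq:sign}, in all dimensions.
\end{lemma}

\subsection{Reduction to weighted least squares}
Let $\nu\ge2$ and $\chi\ge\max\{8,\nu\}$, and assume for now that $\nu\sqrt\kappa/\chi\ge50$. Set
\[
\omega=\frac\chi4,\qquad\alpha=\min\Big\{1,\frac4\nu\Big\},\qquad\Gamma=\frac{\sqrt\kappa}{\omega\alpha},\qquad\beta=\frac1{4\omega},\qquad\tau=\frac{16\omega}{\Gamma^2},
\]
and let $\theta=\beta^2\tau=1/(\omega\Gamma^2)=\omega\alpha^2/\kappa$. Note that $1/\alpha\le\omega$ and $\Gamma\ge\nu\sqrt\kappa/\chi\ge50$. For $(M,c)$ as in \eqref{eq:sign}, consider
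\[
\Mhat=\begin{bmatrix}M&\beta c\\\beta c^T&0\end{bmatrix},\qquad
A=\frac12\begin{bmatrix}\Mhat\\\alpha I\end{bmatrix},\qquad
D=\begin{bmatrix}\kappa I&0\\0&I\end{bmatrix}.
\]
A product with $A$ or $A^T$ takes one product with $M$. We have $\|A\|\le1$ and $\|A^\dagger\|\le2/\alpha\le\nu$.

Let $e$ be the last coordinate vector, and let $v=(-\beta M^{-1}c,\,1)$. Then $\Mhat v=\mp\theta e$, $\|v\|\ge1$, and $\|v-e\|\le1/4$. Hence $\Mhat$ has an eigenvalue $\sigma$ with $|\sigma|\le\theta<1/\omega$. Since $\|\Mhat w\|\ge\|w\|/\omega$ for $w\perp e$, all its other eigenvalues have modulus at least $1/\omega$. Let $u$ be a unit eigenvector for $\sigma$ with $u^Te\ge0$. As $\|\Mhat e\|=\beta$, the component of $e$ orthogonal to $u$ has norm at most $1/4$, so $u^Te\ge\sqrt{15}/4$. From $\sigma u^Tv=\mp\theta u^Te$ and $|u^Tv-u^Te|\le1/4$, we get
\[
\operatorname{sign}\sigma=\mp1,\qquad\tfrac34\theta\le|\sigma|\le\theta .
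\]

We can write the weighted pseudoinverse explicitly as
\[
A_D^\dagger=2\begin{bmatrix}\varphi(\Mhat)&\psi(\Mhat)\end{bmatrix},\qquad
\varphi(\lambda)=\frac{\kappa\lambda}{\kappa\lambda^2+\alpha^2},\qquad
\psi(\lambda)=\frac\alpha{\kappa\lambda^2+\alpha^2}.
\]
On the spectrum of $\Mhat$, we have $|\varphi(\lambda)|\le\min\{1/|\lambda|,\kappa|\lambda|/\alpha^2\}\le\omega$ and $\psi(\lambda)\le1/\alpha\le\omega$. Thus $\|A_D^\dagger\|\le4\omega=\chi$, and \eqref{eq:class} holds. Since $\kappa\sigma^2\le\alpha^2/\Gamma^2$, we also have $|\varphi(\sigma)|\ge0.7\omega$ and $\psi(\sigma)\ge0.99/\alpha$.

For the forward error, take $b=\frac12(e,0)$. Then $x_*=\varphi(\Mhat)e$ has norm at most $\omega$, and
\[
(\operatorname{sign}\sigma)\,e^Tx_*\ge\tfrac{15}{16}\cdot0.7\omega-\tfrac1{16}\omega>\tfrac12\omega .
\]
If $\|x-x_*\|\le\frac14\|x_*\|$, then $e^Tx$ has the sign of $\sigma$.

For the $G$-norm, take $b=\frac12(0,e)$. Then $x_*=\psi(\Mhat)e$ and $\|x_*\|_G\le\|b\|_D=\frac12$. If $\|x-x_*\|_G\le\frac14\|x_*\|_G$, then both $\sqrt\kappa\,\|\Mhat(x-x_*)\|$ and $\alpha\|x-x_*\|$ are at most $1/4$. Since $\Mhat x_*=(\alpha/\kappa)\varphi(\Mhat)e$, it follows that
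\[
\sqrt\kappa\,\|\Mhat x\|\le\frac14+\frac1\Gamma\le0.27,\qquad\alpha\,u^Tx\ge0.99\frac{\sqrt{15}}4-\frac14\ge0.7 .
\]
In $x^T\Mhat x$, the term $\sigma(u^Tx)^2$ has modulus at least $0.36\omega/\kappa$. The other eigenvalues contribute at most $\omega\|\Mhat x\|^2\le0.08\omega/\kappa$ in modulus. One more product therefore reveals the sign of $\sigma$.

In both cases, a WLS algorithm with $q$ products solves the sign problem with at most $q+1$ products. By Lemma \ref{lem:sign},
\begin{equation}\label{eq:lower}
q+1>\frac\omega5\ln\frac{\Gamma^2}{48}\ge\frac\chi{20}\ln\frac{\nu\sqrt\kappa}\chi .
\end{equation}

A simpler instance covers the remaining parameters. Take $A=M$, $D=I$, and $b=c$, with $\omega=\nu$ and $\tau=0.3\nu$. Relative error $1/4$ in either norm gives $\|x-x_*\|\le\nu/4<\tau$, so $c^Tx$ reveals the sign. Lemma \ref{lem:sign} then gives $q>\nu/50$. In particular $q\ge1$, so \eqref{eq:lower} implies $q=\Omega(\cN)$ when $\nu\sqrt\kappa/\chi\ge50$. Otherwise $\cN\le5\chi$, and it suffices to show that $q=\Omega(\chi)$. If $\chi\le200\nu$, this follows from $q>\nu/50$. If $\chi>200\nu$, it follows from \eqref{eq:lower} with $\chi/50$ in place of $\chi$. We have proved the following.

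\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\nu\ge2$ and $\max\{8,\nu\}\le\chi\le\nu\sqrt\kappa$. Suppose that a randomized algorithm accesses $A$ only through at most $q$ products with $A$ and $A^T$. Suppose also that for every problem satisfying \eqref{eq:class}, in every dimension, it returns $x$ with
\[
\|x-x_*\|_G\le\tfrac14\|x_*\|_G
\]
with probability at least $2/3$. Then $q\ge c_0\cN$. The same holds with the 2-norm in place of the $G$-norm.
\end{theorem}

Two steps of any method that halves the error reach this accuracy from $x=0$. The cost of a step in Theorem \ref{thm:upper} is therefore optimal up to a constant factor in this parameter range. Note that the hard problems have at most two distinct weights.

\section{$\rho$ versus $\sqrt\kappa$}\label{sec:example}
To illustrate the gain in \eqref{eq:qrcost}, we describe a class of problems in which $\rho$ is bounded while $n$ and $\kappa$ are arbitrary. Split the rows into a background $I_0$, with weight one, and inclusions $I_1,\dots,I_t$, with weights $d_1,\dots,d_t\in[1,\kappa]$. Let $I_+$ be the union of the inclusions, and let $\mathcal V$ be the range of $A$. Assume that for any $v^{(1)},\dots,v^{(t)}\in\mathcal V$ there is a $w\in\mathcal V$ that agrees with $v^{(i)}$ on each $I_i$ and satisfies $\|w\|\le\gamma\|w_{I_+}\|$. When $A$ is a discrete gradient, this is the usual extension property for well-separated inclusions.

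For $g\in\R^m$, let $v=AG^{-1}A^Tg$ and $y=Dv=(AA_D^\dagger)^Tg$. Then $w^Ty=w^Tg$ for all $w\in\mathcal V$. Taking $w=v$ gives $\|v\|\le\|g\|$. Taking for $w$ the extension of $v^{(i)}=d_iv$ gives
\[
\|y_{I_+}\|^2=w^Tg-w_{I_0}^Tv_{I_0}\le2\gamma\|y_{I_+}\|\|g\| .
\]
Thus $\rho\le1+2\gamma$, and for fixed $\gamma$ a refinement step costs $\bigO(\log2\kappa)$ products.

On the other hand, if each inclusion supports a nonzero vector of $\mathcal V$, then each $d_i$ is an eigenvalue of $(A^TA)^{-1}G$. When the $d_i$ fill $[1,\kappa]$ densely enough, CG preconditioned by $A^TA$ needs $\Omega(\sqrt\kappa)$ iterations to halve the error for the worst right-hand side \cite{greenbaum}. Solvers tailored to diffusion problems with such inclusions can remove the dependence on $\kappa$ altogether \cite{gorb}. Algorithm \ref{alg:step} is given no information about the geometry.

\section{Conclusion}
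We asked how much ill-conditioned weights must cost when the weighted pseudoinverse has moderate norm. For a fixed reduction of the error in the weighted norm, and for $\nu\ge2$ and $\chi\ge8$, the worst-case number of products is of order $\chi(1+\ln(\nu\sqrt\kappa/\chi))$. It is attained by two sweeps through clipped weights. With a low precision QR factorization of the unweighted matrix, the quantity $\rho$ of \cite{co} determines the cost up to a logarithm, and the precision of the correction solves depends on the weights only through $\rho$. In the matrix-vector model the logarithm cannot be removed, even for the forward error.

Several questions remain. We have not shown that the factor $\log(2/\varepsilon)$ in Theorem \ref{thm:upper} must multiply all of $\cN$, since it may be possible to share work between refinement steps. For the forward error, Theorems \ref{thm:forward} and \ref{thm:lower} differ by factors logarithmic in $\chi$ and $\log\kappa$. Finally, our constants were chosen to keep the proofs short, and we report no numerical experiments. Practical choices of the sequence $s_k$ and of the inner tolerance need further study.

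\end{document}
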